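# Compressing third-order tensors to nearly linear size at the accuracy of three T-SVDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$-term truncated T-SVD of an $n\times n\times n$ tensor is an optimal approximation, but it depends on an orientation and takes about $2rn^2$ numbers to store. Let $\tau_1,\tau_2,\tau_3$ be its errors in the three orientations. For every fixed $\eta>0$, we compress any real tensor of Frobenius norm at most one into $O_\eta(rn(r+\log n)\log(1/\varepsilon))$ bits, with squared error at most $\max\{(1+\eta)(\tau_1^2+\tau_2^2+\tau_3^2),\varepsilon^2\}$. Encoding and decoding take expected polynomial time in exact arithmetic.

For large $n$, $r\le n/3$ and small $\varepsilon$, we prove corresponding lower bounds. The number of bits has the optimal order if $r\ge\log n$ or $\varepsilon$ is fixed, and is otherwise optimal within a factor $O(\log n)$. Lowering the coefficient of any one $\tau_m^2$ to a constant below one raises the cost to order $rn^2$. We finish with an application to recovery from linear measurements, for which we do not claim an efficient algorithm.

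*AMS classification:* 15A69, 65F55, 41A46

*Keywords:* Tensor decomposition, T-SVD, Tubal rank, Compression, Metric entropy

## 1. Introduction

A compressed representation of a multiway array should be small, accurate and computable. For a fixed rank, the CP, Tucker and tensor train formats have storage linear in the side length $n$, but truncating them does not generally give a best approximation [3,16]. Kilmer and Martin [12] introduced the t-product and the T-SVD, whose truncations are best approximations among t-products with a given inner dimension. They also identified two drawbacks. The factorization depends on which mode carries the tubes, and even one term needs order $n^2$ storage. Their algorithm T-Compress addresses the storage by approximating the singular slices with low-rank matrices, but it comes without an error guarantee. They ended by suggesting sparsity in the Fourier domain as another source of compression.

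Later work extended the t-product to other transforms [10] and determined which transforms preserve optimality [11,15]. Kilmer, Horesh, Avron and Newman [11] compared the accuracy of the T-SVD with that of the HOSVD and proposed compression from several sides. Zheng et al. [19] and Wang et al. [18] used the tubal ranks of several orientations together as a model for data. In combinatorics, Karam [9] studied tensors whose slices have bounded rank in all three directions, and bounded their tensor rank in terms of their slice rank. We know of no earlier scheme whose error is controlled by T-SVD truncation errors and whose storage is subquadratic in $n$.

We show that using all three orientations removes the quadratic storage, and we determine the price in accuracy. Let $\tau_m$ be the error of the $r$-term truncated T-SVD with tubes along mode $m$. For fixed $\eta>0$, Theorem 4.3 stores any real tensor $\mathcal A$ of norm at most one in

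$$O_\eta\big(rn(r+\log n)\log(1/\varepsilon)\big)\ \text{bits}, \tag{1.1}$$

from which one recovers $\widetilde{\mathcal A}$ with

$$\|\mathcal A-\widetilde{\mathcal A}\|_F^2\le\max\{(1+\eta)(\tau_1^2+\tau_2^2+\tau_3^2),\ \varepsilon^2\}. \tag{1.2}$$

No rank, incoherence or noise assumption is made on $\mathcal A$. Theorem 4.4 gives two converses for large $n$, $r\le n/3$ and small $\varepsilon$.

- Any scheme needs order $rn(r\log(1/\varepsilon)+\log n)$ bits, even when all three errors vanish.
- If one $\tau_m^2$ receives a fixed coefficient below one, any scheme needs order $rn^2$ bits, however large the other two coefficients are.

Thus the storage changes from nearly linear to quadratic exactly at coefficient one.

Inequality (1.2) has the form of the HOSVD error bound [3], with the errors of the unfoldings replaced by T-SVD errors, which can be much smaller. Up to logarithms and the constant depending on $\eta$, the cost (1.1) is that of a tensor train of rank $r$. That constant is exponential in a power of $1/\eta$, and we make no claim about practical efficiency.

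The construction starts from the fact that a column of a frontal slice is also a column of a lateral slice. We span each frontal slice approximately by a few sampled columns, and store those columns through low-rank factorizations of parts of the lateral slices. This is affordable at entries whose mode-3 fiber is not much lighter than the other two fibers through them. Every entry has a heaviest fiber, so the three orientations together cover the tensor. The main difficulty is to divide the entries among the orientations without storing the $3n^2$ fiber norms and without counting any error twice.

Several ingredients are borrowed. Sampling columns by squared length is due to Frieze, Kannan and Vempala [5], and repeating it on the residual to Deshpande et al. [4]. Coordinating samples through shared random numbers goes back to [2]. Truncating above the target rank is a device from iterative hard thresholding [7]. Our weights, which are Lipschitz in the logarithms of a tensor's own fiber norms, resemble those of Kalton and Peck [8]. We were also guided by an analogy with the common information of three random variables, any two of which are independent given the third [14].

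Section 2 fixes notation. Section 3 develops the fiber weights and the sampling procedure. Section 4 contains the compression theorem and the lower bounds. Section 5 treats linear measurements, and Section 6 lists open questions.

## 2. Tensor background and notation

Tensors have size $n\times n\times n$, with $n\ge2$, and are denoted by script letters. Entries are indexed by $(i,j,k)$. A *mode-$m$ slice* is obtained by fixing the $m$th index, and a *mode-$m$ fiber* by fixing the other two. The $k$th frontal slice of $\mathcal S$ is $S_k=\mathcal S(:,:,k)$.

We write $\langle\mathcal S,\mathcal T\rangle=\sum_{i,j,k}\mathcal S\,\overline{\mathcal T}$. The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ denote the Frobenius, spectral and nuclear norms. Multiplication of a tensor by a function of $(i,j,k)$ is entrywise. The symbol $\log$ means $\log_2$. For an integer $r\ge1$, put

$$L(r)=rn(r+\log n).$$

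### 2.1. Truncation in three orientations

**Definition 2.1.** Let $M_m(r)$ be the set of complex tensors whose mode-$m$ slices all have rank at most $r$. Put

$$d_m(\mathcal T,r)=\operatorname{dist}(\mathcal T,M_m(r)),\qquad d(\mathcal T,r)^2=\sum_{m=1}^3 d_m(\mathcal T,r)^2 .$$

The *mode-$m$ truncation* of $\mathcal T$ to rank $r$ is obtained by truncating the SVD of each mode-$m$ slice. It is a nearest point of $M_m(r)$, and its norm is at most $\|\mathcal T\|$.

For a real tensor $\mathcal A$, let $\tau_m(\mathcal A,r)$ be the error of its $r$-term truncated T-SVD with tubes along mode $m$, and let $\tau(\mathcal A,r)^2=\sum_m\tau_m(\mathcal A,r)^2$. So $\tau(\mathcal A,r)=0$ means that the tubal rank is at most $r$ in every orientation. Let $\widehat{\mathcal A}$ be the unitary discrete Fourier transform of $\mathcal A$ along all three modes.

**Fact 1.** $\tau_m(\mathcal A,r)=d_m(\widehat{\mathcal A},r)$.

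Indeed, the truncated T-SVD truncates the mode-$m$ slices after a transform along mode $m$ [12, Section 4]. The other two transforms multiply these slices by unitary matrices.

**Fact 2.** For $l\ne m$, $\tau_m(\mathcal A,r)$ is at most the error of the best rank-$r$ approximation of the mode-$l$ unfolding of $\mathcal A$.

This holds because the transform preserves the singular values of the unfolding, and each mode-$m$ slice is a submatrix of the unfolding, up to transposition.

Consequently $\tau(\mathcal A,r)$ is at most $\sqrt3$ times the error of any CP, Tucker or tensor train approximation with ranks at most $r$. It can be far smaller. If $\mathcal A(i,j,k)=g(i+j+k\bmod n)$, then $\widehat{\mathcal A}$ is diagonal and $\tau(\mathcal A,1)=0$. When $g$ is supported at one point, every unfolding has $n$ equal singular values, so those three formats have relative squared error at least $1-r/n$.

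### 2.2. Storing low-rank matrices

**Definition 2.2.** A *decoder* is a deterministic map from binary strings to tensors. It may depend on $n$, $r$ and the accuracy parameters, but not on the tensor being stored. An *encoder* chooses the string and may use randomness.

All our bounds on length and error hold for every run of the encoder. Running times count operations in exact arithmetic, with SVDs, real powers and uniform random numbers as primitives. The encoder and decoder use the same deterministic rules for choosing SVDs and orthonormal bases. Hence the encoder knows everything that the decoder computes.

**Lemma 2.3.** *Let $X_1,\dots,X_h$ be complex matrices of rank at most $r$, with $\sum_t\|X_t\|^2\le16$, whose sizes $p_t\times q_t$ are known to the decoder. For $0<\gamma<1$, they can be encoded in*

$$O\Big(r\log(2/\gamma)\sum_t(p_t+q_t)\Big)$$

*bits, so that the decoded matrices satisfy $\sum_t\|X_t-\widetilde X_t\|^2\le\gamma^2$.*

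**Proof.** Consider first a vector in $\mathbb R^N$ of norm at most $4$. Round its coordinates toward zero to integer multiples of $\gamma/(2\sqrt N)$. The error is at most $\gamma/2$, and the absolute values of the integers sum to at most $8N/\gamma$. An integer $z$ has a self-delimiting code of length $O(\log(2+|z|))$. By concavity, the total length is $O(N\log(2/\gamma))$.

Write $X_t=Y_tW_t^*$, where both factors have $r$ columns, the nonzero columns of $W_t$ are orthonormal, and $\|Y_t\|=\|X_t\|$. Round all the $Y_t$ together as one vector. Let $U_t$ be an orthonormal basis of the column space of the rounded $Y_t$. Then $\sum_t\|X_t-U_tU_t^*X_t\|^2\le\gamma^2/4$. Now round all the matrices $U_t^*X_t$ together. The two vectors have at most $2r\sum_t(p_t+q_t)$ real coordinates in total. □

## 3. New tensor operations

We first define weights that divide the entries among the three orientations. We then use them to select subspaces that are cheap to store.

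### 3.1. Fiber weights

**Definition 3.1.** A *weight system* is a triple $p=(p_1,p_2,p_3)$ of nonnegative functions of $(i,j,k)$, with $p_l$ constant along mode-$l$ fibers. Its *mass* $|p|$ is the largest, over $l$, of the sum of $p_l$ over the $n^2$ mode-$l$ fibers.

A tensor $\mathcal S$ has the weight system $f[\mathcal S]$ given by

$$f_1[\mathcal S]=\|\mathcal S(:,j,k)\|^2,\qquad f_2[\mathcal S]=\|\mathcal S(i,:,k)\|^2,\qquad f_3[\mathcal S]=\|\mathcal S(i,j,:)\|^2 ,$$

of mass $\|\mathcal S\|^2$. We say that $p$ *dominates* $\mathcal S$ if $p_l\ge f_l[\mathcal S]$ for $l=1,2,3$.

Given $0<\gamma<1$, define

$$\omega_m(p)=\frac{p_m^\gamma}{p_1^\gamma+p_2^\gamma+p_3^\gamma},\qquad \omega_m[\mathcal S]=\omega_m(f[\mathcal S]),$$

with the value $1/3$ where the denominator vanishes. The three functions $\omega_m(p)$ are nonnegative and sum to one. Their derivatives with respect to $\ln p_l$ have absolute value at most $\gamma/4$. Hence, wherever all the weights are positive,

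$$|\omega_m(p)-\omega_m(q)|\le\frac\gamma4\sum_{l=1}^3|\ln(p_l/q_l)|. \tag{3.1}$$

We also use the inequality between the geometric and logarithmic means,

$$\sqrt{xy}\,|\ln(x/y)|\le|x-y|\qquad(x,y>0). \tag{3.2}$$

The next lemma says that, in an inner product, it matters little which of the two tensors supplies the weights.

**Lemma 3.2.** *If $p$ dominates $\mathcal S$ and $q$ dominates $\mathcal T$, then*

$$\sum_{i,j,k}|\mathcal S|\,|\mathcal T|\,|\omega_m(p)-\omega_m(q)|\le\gamma(|p|+|q|).$$

**Proof.** All six weights are positive at any entry where $\mathcal S\mathcal T\ne0$, so (3.1) applies there. In the term with index $l$, sum first along each mode-$l$ fiber. By Cauchy–Schwarz, the sum of $|\mathcal S||\mathcal T|$ along the fiber is at most $\sqrt{p_lq_l}$. By (3.2), the fiber contributes at most $\frac\gamma4(p_l+q_l)$. Now sum over the fibers and over $l$. □

### 3.2. Subspaces from sampled fibers

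**Definition 3.3.** A *projector family* is a list $Q=(Q_1,\dots,Q_n)$ of orthogonal projectors on $\mathbb C^n$. We put $\dim Q=\sum_k\operatorname{rank}Q_k$, and write $Q\mathcal S$ for the tensor with frontal slices $Q_kS_k$.

An arbitrary family with $\dim Q=rn$ has order $rn^2$ parameters. The following lemma finds a useful family with a much shorter description.

**Lemma 3.4.** *There is an absolute constant $0<\gamma_0<1/2$ with the following property. Let $0<\delta<1$ and $\gamma=\gamma_0\delta$. Suppose that $\mathcal S\in M_3(r)$ and $\mathcal G\in M_2(r)$ have norm at most one. Then a projector family $Q$ with $\dim Q=O_\delta(rn)$ and*

$$\operatorname{Re}\big\langle\omega_3[\mathcal G-Q\mathcal S]\,(\mathcal G-Q\mathcal S),\ \mathcal S-Q\mathcal S\big\rangle\le\delta \tag{3.3}$$

*can be encoded in $O_\delta(L(r))$ bits, in expected polynomial time for fixed $\delta$.*

**Proof.** We start with $Q=0$ and enlarge it. For the current $Q$, put

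$$\mathcal H=Q\mathcal S,\qquad\mathcal R=\mathcal S-\mathcal H,\qquad\mathcal D=\mathcal G-\mathcal H .$$

Then $\mathcal H$ and $\mathcal R$ lie in $M_3(r)$ and have norm at most one, and $\|\mathcal D\|\le2$.

Suppose that (3.3) fails. We shall encode, in $O_\delta(L(r)+r\dim Q)$ bits, a family $P$ with

$$\dim P=O_\delta(rn),\qquad\|P\mathcal R\|^2\ge\delta^2/400. \tag{3.4}$$

This suffices. Let $Q_k'$ project onto the sum of the ranges of $Q_k$ and $P_k$. Since $Q\mathcal R=0$,

$$\|Q'\mathcal S\|^2=\|Q\mathcal S\|^2+\|Q'\mathcal R\|^2\ge\|Q\mathcal S\|^2+\delta^2/400 .$$

So (3.3) holds after at most $400/\delta^2$ enlargements. In the rest of the proof, the constants in $O(\gamma)$ are absolute.

*Step 1: Weights.* Let $a(j,k)$ be the least integer power of two that is at least $f_1[\mathcal R]+n^{-2}$. Define $c(i,j)$ in the same way from $f_3[\mathcal R]$, and put $b(i,k)=f_2[\mathcal R]$. The system $p=(a,b,c)$ dominates $\mathcal R$ and has mass at most $4$.

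Put $K=\gamma^{-1/\gamma}$, and let $\chi$ be the indicator of the entries where $a\le Kc$. Where $\chi=0$, we have $\omega_3(p)\le(c/a)^\gamma\le\gamma$. Set $w=\chi\,\omega_3(p)$. Lemma 3.2 and the failure of (3.3) give

$$\operatorname{Re}\langle w\mathcal D,\mathcal R\rangle\ge\delta-10\gamma. \tag{3.5}$$

*Step 2: Sampling.* Let $\lambda=rn/\gamma^4$ and $\pi(j,k)=\min\{1,\lambda a(j,k)\}$. Draw independent uniform numbers $t_1,\dots,t_n\in[0,1]$, and define

$$J=\{(j,k):t_j\le\pi(j,k)\},\qquad I=\{(i,j):t_j\le K\lambda c(i,j)\}.$$

Their expected sizes are at most $4\lambda$ and $4K\lambda$. Because both sets use the same $t_j$,

$$(j,k)\in J\ \text{ and }\ \chi(i,j,k)=1\quad\Longrightarrow\quad(i,j)\in I. \tag{3.6}$$

Let $\xi(j,k)$ be the indicator of $J$. For any tensor $\mathcal X$, put $\mathcal X^\circ=\xi\pi^{-1/2}\mathcal X$, so that $\mathbb E\|\mathcal X^\circ\|^2=\|\mathcal X\|^2$. For fixed $k$, the variables $\xi(j,k)/\pi(j,k)$ are independent, with mean one and variance $\pi^{-1}-1$. Also,

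$$(\pi^{-1}-1)f_1[\mathcal R]\le1/\lambda. \tag{3.7}$$

Let $Z_k=R_k^\circ(R_k^\circ)^*-R_kR_k^*$ and $\Delta=\sum_k\|Z_k\|_*$. By (3.7),

$$\mathbb E\|Z_k\|^2=\sum_j(\pi^{-1}-1)f_1[\mathcal R]^2\le\|R_k\|^2/\lambda .$$

The range of $Z_k$ lies in that of $R_k$, so $Z_k$ has rank at most $r$. Therefore

$$\mathbb E\Delta\le\sqrt{r/\lambda}\sum_k\|R_k\|\le\sqrt{rn/\lambda}=\gamma^2 .$$

Next let $\Theta=|\langle w\mathcal D^\circ,\mathcal R^\circ\rangle-\langle w\mathcal D,\mathcal R\rangle|$. We have $|\sum_i w\mathcal D\overline{\mathcal R}|^2\le f_1[\mathcal D]f_1[\mathcal R]$. Computing the variance separately for each $k$ and using (3.7) gives

$$\mathbb E\Theta\le\sum_k\|D_k\|/\sqrt\lambda\le2\gamma^2 .$$

By Markov's inequality, with probability at least $1/2$ all six of the following hold:

$$|J|\le48\lambda,\quad|I|\le48K\lambda,\quad\|\mathcal G^\circ\|^2\le12,\quad\|\mathcal H^\circ\|^2\le12,\quad\Delta\le12\gamma^2,\quad\Theta\le24\gamma^2 .$$

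The encoder repeats the draw until they do. The bound on $\Delta$ controls the diagonals of the $Z_k$ and their traces against projectors. Thus

$$\sum_{i,k}\big|f_2[\mathcal R^\circ]-b\big|\le12\gamma^2,\qquad\big|\,\|P\mathcal R^\circ\|^2-\|P\mathcal R\|^2\big|\le12\gamma^2 \tag{3.8}$$

for every projector family $P$, including families that depend on the draw. In particular, $\|\mathcal R^\circ\|\le2$.

*Step 3: What is stored.* The encoder lists $I$ and $J$, together with the values of $c$ on $I$ and of $a$ on $J$. This takes $O((1+|I|+|J|)\log n)$ bits. It then applies Lemma 2.3, with error $\gamma$, to two lists of matrices.

- For each $j$, it stores the submatrix of $\mathcal G^\circ(:,j,:)$ with rows $\{i:(i,j)\in I\}$ and columns $\{k:(j,k)\in J\}$. This is a submatrix of $\mathcal G(:,j,:)$ with rescaled columns, so its rank is at most $r$. The numbers of rows and columns sum to $|I|+|J|$.
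- For each $k$, it stores the columns of $H_k^\circ$ with $(j,k)\in J$, expressed in an orthonormal basis of the range of $Q_k$. These matrices have rank at most $r$. Their numbers of rows and columns sum to $\dim Q+|J|$.

The total is $O_\delta(L(r)+r\dim Q)$ bits.

By (3.6), the decoder can identify all entries with $(j,k)\in J$ and $\chi=1$, and it knows $a$ and $c$ at those entries. There it subtracts the decoded $\mathcal H^\circ$ from the decoded $\mathcal G^\circ$. Elsewhere it puts zero. The resulting tensor $\mathcal E$ satisfies

$$\|\mathcal E-\chi\mathcal D^\circ\|\le2\gamma,\qquad\|\mathcal E\|\le8 .$$

From (3.5) and the bound on $\Theta$,

$$\operatorname{Re}\langle\omega_3(a,b,c)\,\mathcal E,\mathcal R^\circ\rangle\ge\delta-O(\gamma). \tag{3.9}$$

*Step 4: Replacing the unknown weight.* The decoder does not know $b$. It uses $e=f_2[\mathcal E]$ instead and forms

$$\mathcal F=\omega_3(a,e,c)\,\mathcal E .$$

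Pairs $(i,k)$ with $be=0$ contribute nothing to the inner product in (3.9), before or after this change. For the other pairs, apply (3.1) and Cauchy–Schwarz along the mode-2 fiber. The change in the inner product is at most

$$\sum_{i,k}\sqrt{e\,f_2[\mathcal R^\circ]}\ \min\{1,\gamma|\ln(b/e)|\}.$$

Since $\sqrt{f_2[\mathcal R^\circ]}\le\sqrt b+|f_2[\mathcal R^\circ]-b|^{1/2}$, inequalities (3.2) and (3.8) bound this by

$$\gamma\sum_{i,k}(b+e)+\|\mathcal E\|\sqrt{12}\,\gamma=O(\gamma).$$

Hence $\operatorname{Re}\langle\mathcal F,\mathcal R^\circ\rangle\ge\delta/2$ if $\gamma_0$ is small enough.

Let $P_k$ project onto the column space of $F_k$. The decoder can compute $P$, and $\dim P\le|J|$. Moreover,

$$\delta/2\le|\langle\mathcal F,P\mathcal R^\circ\rangle|\le8\|P\mathcal R^\circ\| .$$

By (3.8), $\|P\mathcal R\|^2\ge\delta^2/256-12\gamma^2$, which is at least $\delta^2/400$ for small $\gamma_0$. This proves (3.4). Each operation above takes polynomial time, and each enlargement needs at most two draws on average. □

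The definition of $\omega_3$ is symmetric in modes 1 and 2. So Lemma 3.4 also applies to $\mathcal G\in M_1(r)$, with $Q_k$ acting on the rows of $S_k$.

## 4. Compression using three orientations

### 4.1. An additive error bound

**Theorem 4.1.** *Let $0<\delta<1$ and $r\ge1$. Every complex tensor $\mathcal T$ with $\|\mathcal T\|\le1$ can be encoded in $O_\delta(L(r))$ bits so that the decoded tensor satisfies*

$$\|\mathcal T-\widetilde{\mathcal T}\|^2\le d(\mathcal T,r)^2+\delta .$$

*For fixed $\delta$, encoding and decoding take expected polynomial time.*

**Proof.** We obtain the bound with $O(\sqrt\delta)$ in place of $\delta$, which is enough after changing $\delta$. Put $\gamma=\gamma_0\delta$, and let $\mathcal T_l$ be the mode-$l$ truncation of $\mathcal T$ to rank $r$.

Apply Lemma 3.4 with $\mathcal S=\mathcal T_3$ and $\mathcal G=\mathcal T_2$, and call the projected tensor $\mathcal S_3'$. Apply its version for rows with $\mathcal S=\mathcal S_3'$ and $\mathcal G=\mathcal T_1$, and call the projected tensor $\mathcal S_3''$. Each frontal slice of $\mathcal S_3''$ has rank at most $r$. Its columns and rows lie in subspaces known to the decoder, and the dimensions of these subspaces sum to $O_\delta(rn)$. Lemma 2.3 therefore encodes a tensor $\mathcal B_3$ with $\|\mathcal B_3-\mathcal S_3''\|\le\gamma$ in $O_\delta(r^2n)$ further bits.

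Permuting the modes gives $\mathcal S_m'$, $\mathcal S_m''$ and $\mathcal B_m$ for $m=1,2$ as well. The decoder returns

$$\widetilde{\mathcal T}=\sum_{m=1}^3\omega_m[\mathcal B_m]\,\mathcal B_m. \tag{4.1}$$

For the analysis only, define the common weight system

$$p=\sum_{m=1}^3\big(f[\mathcal T_m-\mathcal S_m']+f[\mathcal S_m'-\mathcal S_m'']+f[\mathcal B_m]\big).$$

Its mass is $O(1)$. Put $\langle\mathcal X,\mathcal Y\rangle_m=\langle\omega_m(p)\mathcal X,\mathcal Y\rangle$, and denote the associated seminorm by $\|\cdot\|_{(m)}$. Then $\sum_m\|\mathcal X\|_{(m)}^2=\|\mathcal X\|^2$. By (3.3) and Lemma 3.2,

$$\operatorname{Re}\langle\mathcal T_2-\mathcal S_3',\mathcal T_3-\mathcal S_3'\rangle_3\le O(\delta),\qquad\operatorname{Re}\langle\mathcal T_1-\mathcal S_3'',\mathcal S_3'-\mathcal S_3''\rangle_3\le O(\delta). \tag{4.2}$$

Any positive semidefinite Hermitian form satisfies

$$\|t-s\|^2+\|t-g\|^2+2\operatorname{Re}\langle g-s',s-s'\rangle=\|t-s'\|^2+\|t-s-g+s'\|^2 .$$

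Use this with $t=\mathcal T$, first for $(s,g,s')=(\mathcal T_3,\mathcal T_2,\mathcal S_3')$ and then for $(s,g,s')=(\mathcal S_3',\mathcal T_1,\mathcal S_3'')$. Drop the last square each time and apply (4.2). Replacing $\mathcal S_3''$ by $\mathcal B_3$ costs $O(\gamma)$. The same argument applies in the other orientations, so

$$\|\mathcal T-\mathcal B_m\|_{(m)}^2\le\sum_{l=1}^3\|\mathcal T-\mathcal T_l\|_{(m)}^2+O(\delta),\qquad m=1,2,3 .$$

Sum over $m$ and use convexity at each entry:

$$\Big\|\mathcal T-\sum_m\omega_m(p)\mathcal B_m\Big\|^2\le\sum_m\|\mathcal T-\mathcal B_m\|_{(m)}^2\le d(\mathcal T,r)^2+O(\delta).$$

Finally, $p$ dominates $\mathcal B_m$, so Lemma 3.2 gives

$$\|(\omega_m(p)-\omega_m[\mathcal B_m])\mathcal B_m\|^2\le\sum_{i,j,k}|\mathcal B_m|^2\,|\omega_m(p)-\omega_m[\mathcal B_m]|=O(\gamma).$$

Thus (4.1) is within $O(\sqrt\gamma)$ of $\sum_m\omega_m(p)\mathcal B_m$. Since $d(\mathcal T,r)^2\le3$, the result follows. □

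### 4.2. A relative error bound

Applying Theorem 4.1 repeatedly to the residual could increase the ranks at every step. To prevent this, we use the fact that the decoder can truncate its current approximation without receiving any numerical data. If no truncation helps, then the residual is already close to having low-rank slices.

**Lemma 4.2.** *Let $s>r$, and let $\mathcal B'$ be the mode-$m$ truncation of $\mathcal B$ to rank $s$. Put $\rho=\|\mathcal T-\mathcal B\|$ and assume that $d_m(\mathcal T,r)\le\rho$. Then*

$$d_m(\mathcal T-\mathcal B,r+s)^2\le d_m(\mathcal T,r)^2+\big(\rho^2-\|\mathcal T-\mathcal B'\|^2\big)+16\sqrt{\frac r{s-r}}\ \rho^2 .$$

**Proof.** Write $\mathcal T=\mathcal T_m+\mathcal E$, where $\mathcal T_m$ is the truncation to rank $r$, and write $\mathcal B=\mathcal B'+\mathcal D$. Since $\mathcal T_m-\mathcal B'\in M_m(r+s)$, the left side is at most $\|\mathcal E-\mathcal D\|^2$. Expanding and using $\langle\mathcal B,\mathcal D\rangle=\|\mathcal D\|^2$ gives

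$$\|\mathcal E-\mathcal D\|^2=\|\mathcal E\|^2+\rho^2-\|\mathcal T-\mathcal B'\|^2+2\operatorname{Re}\langle\mathcal T_m,\mathcal D\rangle .$$

Let $X,B,B',D$ be corresponding mode-$m$ slices of $\mathcal T_m,\mathcal B,\mathcal B',\mathcal D$, and put $h=\|X-B\|$. Since $X$ has rank at most $r$, the matrix Eckart–Young theorem gives

$$\|D\|\le h,\qquad(s-r)\|D\|_2^2\le h^2 .$$

Let $X^\perp$ be $X$ projected on the left and right onto the orthogonal complements of the column and row spaces of $B'$. The same projections send $B$ to $D$. So $\|X^\perp\|\le h+\|D\|\le2h$, and

$$|\langle X,D\rangle|=|\langle X^\perp,D\rangle|\le\sqrt r\,\|X^\perp\|\,\|D\|_2\le2h^2\sqrt{r/(s-r)} .$$

The sum of $h^2$ over the slices is $\|\mathcal T_m-\mathcal B\|^2\le4\rho^2$, which completes the proof. □

This leads to the following encoder.

> **Algorithm Three-Way Compress**
>
> Input: a real tensor $\mathcal A$ with $\|\mathcal A\|\le1$, and parameters $r,\eta,\varepsilon$.
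>
> Set $\mathcal T=\widehat{\mathcal A}$, $\mathcal B=0$, $\kappa=\eta/16$ and $s=r+\lceil(16/\kappa)^2\rceil r$.
>
> While $\rho=\|\mathcal T-\mathcal B\|$ satisfies $\rho^2>\max\{(1+\eta)d(\mathcal T,r)^2,\varepsilon^2\}$:
>
> (1) If, for some $m$, the mode-$m$ truncation $\mathcal B'$ of $\mathcal B$ to rank $s$ satisfies $\|\mathcal T-\mathcal B'\|^2\le(1-\kappa)\rho^2$, record $m$ and set $\mathcal B=\mathcal B'$.
>
> (2) Otherwise, record the least integer power of two $\bar\rho\ge\rho$. Encode $(\mathcal T-\mathcal B)/\bar\rho$ by Theorem 4.1, with rank $r+s$ and $\delta=\kappa/4$. Add $\bar\rho$ times the decoded tensor to $\mathcal B$.

The decoder repeats the recorded updates. It returns the real part $\widetilde{\mathcal A}$ of the inverse Fourier transform of $\mathcal B$.

**Theorem 4.3 (Compression).** *Let $0<\eta\le1$, $0<\varepsilon\le1/2$ and $r\ge1$. For every real $n\times n\times n$ tensor $\mathcal A$ with $\|\mathcal A\|\le1$, Three-Way Compress writes at most*

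$$C_\eta\,rn(r+\log n)\log(1/\varepsilon)$$

*bits, where $C_\eta$ depends only on $\eta$, and*

$$\|\mathcal A-\widetilde{\mathcal A}\|^2\le\max\Big\{(1+\eta)\sum_{m=1}^3\tau_m(\mathcal A,r)^2,\ \varepsilon^2\Big\}.$$

*For fixed $\eta$, encoding and decoding take expected time polynomial in $n$ and $\log(1/\varepsilon)$, in the model of Section 2.2.*

**Proof.** We show that every round multiplies $\rho^2$ by at most $1-\kappa$. This is immediate in case (1). In case (2), Lemma 4.2 applies for each $m$, and its last two terms are each at most $\kappa\rho^2$. The loop condition gives

$$d(\mathcal T,r)^2\le\rho^2/(1+\eta)\le(1-8\kappa)\rho^2 .$$

Hence

$$d(\mathcal T-\mathcal B,r+s)^2\le d(\mathcal T,r)^2+6\kappa\rho^2\le(1-2\kappa)\rho^2 .$$

Theorem 4.1 adds at most $\kappa\bar\rho^2/4\le\kappa\rho^2$ to this, as required.

Initially $\rho\le1$, so there are $O(\kappa^{-1}\log(1/\varepsilon))$ rounds. Each uses $O_\eta(L(r+s))=O_\eta(L(r))$ bits, apart from $\bar\rho$. The values of $\bar\rho$ are nonincreasing and lie in $(\varepsilon,1]$. Recording the successive halvings in unary therefore costs $O_\eta(\log(1/\varepsilon))$ bits in total.

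The error bound follows from the stopping condition and Fact 1, because taking the real part cannot increase the distance to $\mathcal A$. The time bound follows from Theorem 4.1. We may assume $r<n$ for that bound, since larger ranks can be capped at $n$. □

The factor $K=\gamma^{-1/\gamma}$ in Lemma 3.4 makes our value of $C_\eta$ exponential in a power of $1/\eta$. Rectangular tensors are covered by padding $\widehat{\mathcal A}$ with zeros, with $n$ the largest side. The proof is also unchanged if the three Fourier matrices are replaced by any three unitary matrices known to the decoder.

### 4.3. Lower bounds

The next bounds hold for all decoders, regardless of running time.

**Theorem 4.4.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le r\le n/3$, and consider a decoder using strings of at most $\beta$ bits.*

*(a) Let $0<\varepsilon\le1/3$. If every real $\mathcal A$ with $\|\mathcal A\|\le1$ and $\tau(\mathcal A,r)=0$ is within $\varepsilon$ of a decoded tensor, then*

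$$\beta\ge c\,rn\big(r\log(1/\varepsilon)+\log n\big).$$

*(b) Let $0<\eta<1$ and $\varepsilon^2\le\eta/2$. Let $c_1,c_2,c_3\ge0$, with $c_m\le1-\eta$ for at least one $m$. Suppose that for every real $\mathcal A$ with $\|\mathcal A\|\le1$, some decoded tensor satisfies*

$$\|\mathcal A-\widetilde{\mathcal A}\|^2\le\sum_{m=1}^3c_m\tau_m(\mathcal A,r)^2+\varepsilon^2 .$$

*Then $\beta\ge c\,\eta rn^2-1$.*

**Proof.** Index frequencies by $\mathbb Z_n$, and put $\nu=\lfloor(n-1)/2\rfloor\ge r$. Given a real $\nu\times\nu\times\nu$ tensor $\mathcal T$, define

$$\widehat{\mathcal A}(i,j,k)=\widehat{\mathcal A}(-i,-j,-k)=\mathcal T(i,j,k)/\sqrt2,\qquad1\le i,j,k\le\nu,$$

and set all other entries to zero. The map $\mathcal T\mapsto\mathcal A$ is a linear isometry into the real tensors, and $\tau_m(\mathcal A,r)=d_m(\mathcal T,r)$. So we may work with $\mathcal T$. There are fewer than $2^{\beta+1}$ decoded tensors, and projecting them onto a subspace containing our examples only improves the approximations.

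(a) Consider the block diagonal tensors with $\lfloor\nu/r\rfloor$ blocks of size $r\times r\times r$. They form a linear space of dimension $N\ge r^2\nu/2$ on which $d(\cdot,r)=0$. Comparing volumes gives

$$\beta+1\ge N\log(1/\varepsilon).$$

For the second term, choose permutations $\sigma_1,\dots,\sigma_r$ of $\mathbb Z_\nu$. Put the value $(r\nu)^{-1/2}$ at each position $(i,i+l,\sigma_l(i))$, for $i\in\mathbb Z_\nu$ and $1\le l\le r$. This gives $(\nu!)^r$ unit tensors. Every slice in every direction has $r$ nonzero entries, so $d(\cdot,r)=0$.

Two choices that differ in $h$ of the values $\sigma_l(i)$ are at squared distance $2h/(r\nu)$. Within a ball of radius $1/3$ we therefore have $h\le r\nu/4$. Such a ball contains at most $2^{r\nu}\nu^{r\nu/4}$ of these tensors. Hence

$$2^{\beta+1}\ge\big(\nu^{3/4}/(2e)\big)^{r\nu}.$$

For large $n$, the two estimates together prove (a).

(b) Say $c_3\le1-\eta$. Consider all unit tensors supported on the first $r$ frontal slices. They form a sphere in dimension $N=r\nu^2$ and satisfy $d_1=d_2=0$ and $d_3\le1$. The decoded tensors must cover this sphere with balls of squared radius $1-\eta/2$.

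If $\|u\|=1$ and $\|u-v\|^2\le1-\eta/2$, then $v\ne0$ and

$$2\langle u,v\rangle\ge\eta/2+\|v\|^2\ge2\sqrt{\eta/2}\,\|v\| .$$

A cap $\{u:\langle u,v\rangle\ge t\|v\|\}$ has normalized measure at most $e^{-Nt^2/2}$ [1, Lemma 2.2]. Thus $2^{\beta+1}\ge e^{N\eta/4}$. □

The ratio between the bit counts in Theorems 4.3 and 4.4(a) is

$$O_\eta\big(\min\{1+(\log n)/r,\ \log(1/\varepsilon)\}\big).$$

When the T-SVD errors decay algebraically, even this gap disappears.

**Corollary 4.5.** *Fix $\alpha>0$. Consider the real tensors with $\|\mathcal A\|\le1$ and $\tau(\mathcal A,r)\le r^{-\alpha}$ for all $r\ge1$. Let $n\ge n_0$, $0<\varepsilon\le1/6$ and $\varepsilon^{-1/\alpha}\le n/3$. The least number of bits sufficient to store every such tensor with error at most $\varepsilon$ is*

$$\Theta_\alpha\big(n\,\varepsilon^{-1/\alpha}(\varepsilon^{-1/\alpha}+\log n)\big).$$

**Proof.** Run Three-Way Compress with $\eta=1$. In each round, use and record the rank $r=\lceil(2/\rho)^{1/\alpha}\rceil$, with the corresponding $s$. Then $d(\mathcal T,r)\le\rho/2$, so the proof of Theorem 4.3 shows that $\rho$ decreases geometrically until $\rho\le\varepsilon$. The costs $O(L(r))$ of the rounds are bounded by a geometric series with the stated sum.

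Conversely, put $r=\lfloor(6\varepsilon)^{-1/\alpha}\rfloor$. Every tensor with $\|\mathcal A\|\le3\varepsilon$ and $\tau(\mathcal A,r)=0$ belongs to the class, because $\tau(\mathcal A,r')\le3\sqrt3\,\varepsilon\le r^{-\alpha}$ for $r'<r$. Rescale and apply Theorem 4.4(a) with error $1/3$. □

## 5. An application to recovery from linear measurements

Suppose that we observe only $\Phi\mathcal A\in\mathbb R^q$, where $\Phi$ is a $q\times n^3$ matrix acting on the vectorized tensor. Lu, Feng, Lin and Yan [13] showed that $O(rn^2)$ Gaussian measurements recover a tensor of tubal rank $r$ by convex optimization. This order cannot be improved when only one orientation is constrained. Using all three reduces the number of measurements, although the recovery procedure below is a search and is not claimed to be efficient.

**Theorem 5.1.** *Let $\Phi$ have independent $N(0,1/q)$ entries.*

*(a) Let $0<\eta\le1$, $0<\varepsilon\le1/2$ and $q\ge C_\eta'L(r)\log(1/\varepsilon)$, where $C_\eta'$ depends only on $\eta$. For each fixed real $\mathcal A$ with $\|\mathcal A\|\le1$, a tensor satisfying (1.2) can be determined from $\Phi$ and $\Phi\mathcal A$, with probability at least $1-e^{-\eta^2q/400}$.*

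*(b) If $q\ge CL(r)$ for a suitable absolute constant $C$, then with probability at least $1-2e^{-q/32}$,*

$$\tfrac12\|\mathcal A-\mathcal B\|\le\|\Phi(\mathcal A-\mathcal B)\|\le\tfrac32\|\mathcal A-\mathcal B\| \tag{5.1}$$

*for all real $\mathcal A,\mathcal B$ of tubal rank at most $r$ in every orientation. Conversely, for sufficiently large $n$ and $r\le n/3$, every matrix satisfying (5.1) for all such pairs has $\Omega(L(r))$ rows.*

**Proof.** (a) Take the finite set of all decoded tensors in Theorem 4.3, with parameters $\eta/3$ and $\varepsilon/2$. Choose a member $\mathcal B$ minimizing $\|\Phi\mathcal A-\Phi\mathcal B\|$.

For a fixed vector $v$ and $0<\theta<1$, the chi-square tail bound gives

$$\Pr\big[\,\big|\|\Phi v\|^2-\|v\|^2\big|>\theta\|v\|^2\big]\le2e^{-q\theta^2/8}.$$

Take $\theta=\eta/5$ and a union bound over the differences between $\mathcal A$ and the decoded tensors. With the stated probability, the chosen member has squared error at most $(1+\theta)/(1-\theta)\le1+\eta/2$ times that of the best member. Since $(1+\eta/2)(1+\eta/3)\le1+\eta$, this proves (a).

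(b) The normalized differences lie in the set $\Sigma$ of real unit tensors with $\tau(\cdot,2r)=0$. By Theorem 4.3, the logarithm of its $\varepsilon$-covering number is $O(L(r)\log(2/\varepsilon))$ for $0<\varepsilon\le1$. Dudley's inequality [17, Chapter 8] bounds the Gaussian width $w=\mathbb E\sup_{v\in\Sigma}\langle g,v\rangle$ by a constant times the integral of the square root of this logarithm. So $w=O(\sqrt{L(r)})$.

Gordon's theorem [6] states that, with probability at least $1-2e^{-u^2/2}$,

$$\sqrt{q-1}-w-u\le\sqrt q\,\|\Phi v\|\le\sqrt q+w+u\qquad\text{for all }v\in\Sigma .$$

Taking $u=\sqrt q/4$ gives (5.1).

For the converse, take a maximal $1/3$-separated set among the real tensors with $\|\mathcal A\|\le1$ and $\tau(\mathcal A,r)=0$. It is a $1/3$-net, so by Theorem 4.4(a) it has $2^{\Omega(L(r))}$ elements. By (5.1), their images are $1/6$-separated in a ball of radius $3/2$ in $\mathbb R^q$. Comparing volumes shows that there are at most $19^q$ of them. □

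## 6. Conclusions and future work

A truncated T-SVD in one orientation needs quadratic storage. We have shown that nearly linear storage suffices for a squared error arbitrarily close to the sum of the three squared T-SVD errors, down to a prescribed tolerance. For large $n$, $r\le n/3$ and small tolerance, none of the three coefficients can be lowered below one without returning to quadratic storage. In that range the bit count has the optimal order when $r\ge\log n$ or the tolerance is fixed. As in T-Compress, what is stored consists of low-rank approximations to slices, but these are restricted to small, coordinated sets of frequencies.

Several questions remain. For $r<\log n$, we do not know whether the term $rn\log n$ must be multiplied by $\log(1/\varepsilon)$. The dependence on $\eta$ should be reduced before the method is tried on data. Finally, our representation is a sequence of corrections and truncations, and the decoder reconstructs the whole tensor. It would be useful to attain the same size and accuracy with one explicit factorization whose entries can be evaluated individually.

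## References

[1] K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, MSRI Publ., vol. 31, Cambridge University Press, 1997, pp. 1–58.

[2] K.R.W. Brewer, L.J. Early, S.F. Joyce, Selecting several samples from a single population, Austral. J. Statist. 14 (1972) 231–239.

[3] L. De Lathauwer, B. De Moor, J. Vandewalle, A multilinear singular value decomposition, SIAM J. Matrix Anal. Appl. 21 (2000) 1253–1278.

[4] A. Deshpande, L. Rademacher, S. Vempala, G. Wang, Matrix approximation and projective clustering via volume sampling, Theory Comput. 2 (2006) 225–247.

[5] A. Frieze, R. Kannan, S. Vempala, Fast Monte-Carlo algorithms for finding low-rank approximations, J. ACM 51 (2004) 1025–1041.

[6] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math., vol. 1317, Springer, 1988, pp. 84–106.

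[7] P. Jain, A. Tewari, P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, in: Advances in Neural Information Processing Systems 27, 2014.

[8] N.J. Kalton, N.T. Peck, Twisted sums of sequence spaces and the three space problem, Trans. Amer. Math. Soc. 255 (1979) 1–30.

[9] T. Karam, High-rank subtensors of high-rank tensors, Advances in Combinatorics (2026), arXiv:2207.08030.

[10] E. Kernfeld, M. Kilmer, S. Aeron, Tensor–tensor products with invertible linear transforms, Linear Algebra Appl. 485 (2015) 545–570.

[11] M.E. Kilmer, L. Horesh, H. Avron, E. Newman, Tensor-tensor algebra for optimal representation and compression of multiway data, Proc. Natl. Acad. Sci. USA 118 (2021) e2015851118; see also arXiv:2001.00046.

[12] M.E. Kilmer, C.D. Martin, Factorization strategies for third-order tensors, Linear Algebra Appl. 435 (2011) 641–658.

[13] C. Lu, J. Feng, Z. Lin, S. Yan, Exact low tubal rank tensor recovery from Gaussian measurements, in: Proceedings of IJCAI, 2018, arXiv:1806.02511.

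[14] K. Makarychev, Y. Makarychev, A. Romashchenko, N. Vereshchagin, A new class of non-Shannon-type inequalities for entropies, Commun. Inf. Syst. 2 (2002) 147–166.

[15] U. Mor, Sufficient and necessary conditions for Eckart-Young like result for tubal tensors, arXiv:2512.24405.

[16] I.V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33 (2011) 2295–2317.

[17] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[18] A. Wang, C. Li, Z. Jin, Q. Zhao, Robust tensor decomposition via orientation invariant tubal nuclear norms, in: Proceedings of AAAI, 2020.

[19] Y.-B. Zheng, T.-Z. Huang, X.-L. Zhao, T.-X. Jiang, T.-Y. Ji, T.-H. Ma, Tensor N-tubal rank and its convex relaxation for low-rank tensor recovery, arXiv:1812.00688.
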